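\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem*{definition*}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LD}{\mathtt{LD}}
\newcommand{\poly}{\mathtt{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Semidefinite Characterization of Private Learnability\\ via the Lov\'asz Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Moran, Schefler, and Yehudayoff characterized approximate differentially private (DP) learnability by the clique number of the contradiction graph, and pure DP learnability by its fractional clique number. We find where, between these two parameters, one notion of privacy turns into the other. Our main theorem is that the \emph{Lov\'asz number} of the contradiction graph grows polynomially for every class of finite Littlestone dimension. Hence the Lov\'asz number and the Shannon capacity obey a polynomial--exponential dichotomy, and each characterizes approximate DP learnability.

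This exhibits approximate privacy as the noncommutative form of pure privacy. A class is pure DP learnable exactly when some fixed prior gives every realizable dataset inverse-polynomial weight, and it is approximately DP learnable exactly when some \emph{quantum} prior does. More generally, the quantum R\'enyi radius of order $\alpha$ of the graph characterizes approximate DP for $\frac12\le\alpha<1$ and pure DP for $\alpha\geq1$. For partial classes the main theorem fails: the clique number can be linear while the Lov\'asz number is exponential.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} comes in a pure and an approximate version, and the two lead to different families of PAC learnable classes. The first is governed by the representation dimension~\cite{BNS19}, and the second by the Littlestone dimension~\cite{ABLMM22}. Lines in finite planes are learnable in the second sense but not in the first~\cite{FX15}.

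Alon, Moran, Schefler, and Yehudayoff~\cite{AMSY24} described both families in one language. The \emph{contradiction graph} $G_m(\cH)$ of a class $\cH$ has a vertex for each realizable dataset of size $m$, and an edge between datasets that give some point opposite labels. They proved that $\cH$ is approximately DP learnable if and only if the clique number $\omega_m$ of this graph is polynomially bounded, and pure DP learnable if and only if the fractional clique number $\omega_m^\star$ is.

Only the second characterization has a dual form. By LP duality, a bound on $\omega_m^\star$ is certified by a \emph{prior}: a distribution over hypotheses, chosen before any data is seen, that fits each realizable dataset with probability $1/\poly(m)$. The first characterization says only that large cliques are absent. Moran, Schefler, and Shafer~\cite{MSS23} found the same divide among notions of stability. Closeness to a fixed prior, in several standard divergences, is equivalent to pure privacy, whereas approximate privacy corresponds to priors that depend on the unknown population. So we ask:
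\begin{center}
\emph{Is approximate private learnability also certified by a fixed prior of some kind?}
\end{center}

\paragraph{Our Contribution.}
We show that it is, once the events ``the label of $x$ is $1$'' are not required to commute.

\begin{tcolorbox}[colback=white,arc=0mm,boxrule=0.5pt]
\begin{definition*}[Quantum Prior]
A \emph{quantum prior} over a domain $\X$ consists of a unit vector $\psi$ in a real Hilbert space and, for each $x\in\X$, a closed subspace $E_{x,1}$ with orthogonal complement $E_{x,0}$. The \emph{weight} of a dataset $S$ is the squared length of the projection of $\psi$ onto $\bigcap_{(x,y)\in S}E_{x,y}$. The prior is \emph{commutative} if the projections onto the subspaces $E_{x,1}$ commute.
\end{definition*}
\end{tcolorbox}

Commutative priors amount to ordinary distributions over hypotheses. General ones correspond to the Lov\'asz number $\vartheta_m$ of $G_m(\cH)$, the standard semidefinite relaxation of the clique number~\cite{Lov79}. Writing $\Theta_m$ for the Shannon capacity, we have
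\begin{equation}\label{eq:sandwich}
\omega_m\le\Theta_m\le\vartheta_m\le\omega_m^\star\le2^m .
\end{equation}
For lines in finite planes, $\omega_m=O(m^2)$ and $\omega_m^\star=2^m$, so \eqref{eq:sandwich} leaves the growth of the middle terms undetermined. We prove the following.
\begin{enumerate}
\item For every $\cH$, either $\Theta_m=\vartheta_m=2^m$ for all $m$, or both are at most $\poly(m)$. The polynomial depends only on the Littlestone dimension.
\item Consider the property that every realizable dataset of size $m$ has weight at least $1/\poly(m)$.
\begin{itemize}
\item[(i)] $\cH$ is approximately DP learnable if and only if some quantum prior has this property.
\item[(ii)] $\cH$ is pure DP learnable if and only if some commutative one does. (This half restates~\cite{AMSY24}.)
\end{itemize}
\item A natural one-parameter family of graph invariants, lying between $\vartheta_m$ and $\omega_m^\star$, switches from characterizing approximate DP to characterizing pure DP exactly at the relative entropy.
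\end{enumerate}

Campbell, Ibaibarriaga, and Reyzin~\cite{CIR26} recently showed that the contradiction graphs determine the realizable datasets of each size up to relabeling. Their reconstruction does not bound the invariants studied here. To our knowledge, neither $\Theta_m$ nor $\vartheta_m$ was known to be subexponential for Littlestone classes. Our results are structural: they give no new private algorithm, and their link to privacy passes through~\cite{ABLMM22,AMSY24}.

\paragraph{Organization.}
Section~\ref{sec:main} states the results and outlines the proofs. Section~\ref{sec:prelim} collects definitions and known facts. Sections~\ref{sec:approx}, \ref{sec:pure}, and~\ref{sec:partial} treat approximate privacy, pure privacy, and partial classes, with one calculation left to the appendix. Section~\ref{sec:future} lists open questions.

\section{Main Results}\label{sec:main}

Classes are nonempty, binary, and total, except where we say that they are partial. The Lov\'asz number and the Shannon capacity are taken in their clique versions; in the convention of~\cite{Lov79} they are those of the complement graph.

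\subsection{Dichotomies}

\begin{theorem}[Lov\'asz Number]\label{thm:theta}
If $\cH$ has Littlestone dimension $d<\infty$, then for every $m\ge1$,
\[\vartheta_m\le(m+1)^{2^{d+3}}.\]
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Every class $\cH$ falls into exactly one of two cases.
\begin{enumerate}
\item $\cH$ is not approximately DP learnable, and $\Theta_m=\vartheta_m=2^m$ for all $m$.
\item $\cH$ is approximately DP learnable, and $\Theta_m\le\vartheta_m\le\poly(m)$.
\end{enumerate}
Moreover, if $\vartheta_k<2^k$ for a single $k$, then $\vartheta_m\le(m+1)^{2^{k+2}}$ for all $m$.
\end{corollary}

The last statement is a Sauer--Shelah--Perles lemma for the Lov\'asz number. Unlike the bound on $\omega_m^\star$ in~\cite{AMSY24}, it does not depend on the size of the gap at $k$.

Neither bound follows from a bound on cliques. Triangle-free graphs can have arbitrarily large Lov\'asz number~\cite{Alo94}. They can even have arbitrarily large Shannon capacity, by the connection with multicolor Ramsey numbers~\cite{EMT71} and the recent superexponential lower bounds on those numbers (see~\cite{Ste26}). In our setting, $\Theta_m$ measures the growth rate of cliques when $k$ separate learning tasks each receive $m$ examples. The argument of~\cite{AMSY24} bounds such cliques by $(2km+1)^{kd}$, which is superexponential in $k$. Theorem~\ref{thm:theta} gives $\poly(m)^k$.

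\subsubsection{Theorem~\ref{thm:theta}: Technical Overview}

Rename the labels so that any example $(x,1)$ lowers the Littlestone dimension. We look for an identity
\begin{equation}\label{eq:identity}
1+\sum_i\pm f_i(S)g_i(S')=0\qquad\text{for every edge }\{S,S'\},
\end{equation}
where $f_i,g_i$ are indicator functions. Each dataset should take part in only $\poly(m)$ terms, and in each term one factor should be supported on a subclass of smaller dimension. Given such an identity, Cauchy--Schwarz and induction bound $\vartheta_m$ (Lemma~\ref{l:graph}).

Inclusion--exclusion over the contradicted points gives an identity of this form, but each dataset takes part in exponentially many terms. For lines in a plane there is a better one. Fix a line $\ell$ consistent with $S$, and let $n_0$ count the points of $\ell$ that appear in both datasets. Let $n_1$ be $1$ if each dataset has two points on $\ell$, and $0$ otherwise. If $S'$ contradicts a positive example of $S$, then $n_0=1$ or $n_1=1$. Thus $(1-n_0)(1-n_1)=0$, and multiplying by the symmetric expression gives~\eqref{eq:identity}.

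A general Littlestone class has no notion of span. The main step is to construct a substitute (Lemma~\ref{l:isolation}). We assign to each set of $m$ points $d$ lists of version spaces, each of polynomial length. If two sets share a point that $h$ labels $1$, then at some level \emph{exactly one} version space common to their lists contains $h$.

The lists are drawn from maximal families of version spaces whose pairwise intersections have smaller dimension. Decompositions by rank go back to stability theory~\cite{She90}. In private learning, the closest constructions are the irreducible classes of Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM21} and the witness version spaces of Moran and Yan~\cite{MY26}. Those works compare neighboring or identically distributed samples. We need an exact count for two sets that overlap arbitrarily.

\subsection{Private Learnability: Characterizations}

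Say that a quantum prior \emph{covers} $\cH$ if there is a polynomial $P$ such that, for all $m$, every realizable dataset of size $m$ has weight at least $1/P(m)>0$.

\begin{theorem}[Priors]\label{thm:prior}
Let $\cH$ be a class.
\begin{enumerate}
\item $\cH$ is approximately DP learnable if and only if a quantum prior covers it.
\item $\cH$ is pure DP learnable if and only if a commutative quantum prior covers it.
\end{enumerate}
\end{theorem}

One can also pass from the first notion to the second by changing how the distance to the prior is measured. A \emph{state} is a positive semidefinite complex matrix of trace one. Let $D_\alpha$ denote the sandwiched R\'enyi divergence, recalled in Section~\ref{sec:states}; in particular, $D_1$ is the quantum relative entropy.

\begin{definition}[R\'enyi Radius]
For a finite graph $F$ and $\alpha\in[\frac12,\infty]$, let
\[r_\alpha(F)=\inf\max_{v}\exp D_\alpha(\rho_v\|\sigma).\]
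The infimum is over states $\sigma$ and $(\rho_v)_{v\in V(F)}$, of any common finite dimension, with $\rho_v\rho_{v'}=0$ for all adjacent $v,v'$. Let $r_{\alpha,m}$ be the supremum of $r_\alpha(F)$ over the finite induced subgraphs $F$ of $G_m(\cH)$.
\end{definition}

These radii come from zero-error information theory~\cite{Dal13,DW16}. They are nondecreasing in $\alpha$, and $\vartheta_m=r_{1/2,m}\le r_{\infty,m}\le\omega_m^\star$ (Lemma~\ref{l:radius}).

\begin{theorem}[The Threshold]\label{thm:threshold}
For every class $\cH$ and every $\alpha\in[\frac12,\infty]$, either $r_{\alpha,m}=2^m$ for all $m$, or $r_{\alpha,m}\le\poly(m)$.
\begin{enumerate}
\item If $\alpha<1$, the polynomial case holds if and only if $\cH$ is approximately DP learnable.
\item If $\alpha\ge1$, the polynomial case holds if and only if $\cH$ is pure DP learnable.
\end{enumerate}
\end{theorem}

For example, take all lines in the planes $\mathbb F_p^2$, over the disjoint union of these planes. This class has Littlestone dimension $2$ and is not pure DP learnable~\cite{FX15}. Its radius is therefore polynomial for every $\alpha<1$, and exactly $2^m$ at $\alpha=1$.

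\subsubsection{Theorems~\ref{thm:prior} and~\ref{thm:threshold}: Technical Overview}

The statements about approximate privacy follow quickly from Theorem~\ref{thm:theta}. For $\alpha\ge1$ we must turn an arbitrarily small quantum advantage, $r_{1,k}<2^k$, into a classical prior. Trace inequalities show that such an advantage embeds $\cH$ into halfspaces with a positive margin. A random halfspace then serves as the prior.

\subsection{Partial Classes}

For partial classes~\cite{AHHM21}, finite Littlestone dimension does not imply private learnability. Moran, Shlimovich, and Yan~\cite{MSY26} show this by applying the following construction to random graphs. Given a graph $\Gamma$, take two disjoint cliques with no edges between them, label one $1$ and the other $0$, and leave all other vertices undefined. Let $\cH_\Gamma$ be the class of all such partial concepts. Its contradiction graphs have only small cliques, but the Lov\'asz number separates it from every total Littlestone class.

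\begin{theorem}[Partial Classes]\label{thm:partial}
If $\Gamma$ is the countable random graph, then $\cH_\Gamma$ has Littlestone dimension one, and for every $m$,
\[\omega_m\le m+1\qquad\text{and}\qquad\vartheta_m\ge2^{\lfloor m/2\rfloor}.\]
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning}

Let $\X$ be countable and $\cH\subseteq\{0,1\}^\X$. A \emph{dataset} of size $m$ is a sequence of $m$ examples $(x,y)\in\X\times\{0,1\}$, with repetitions allowed. It is \emph{realizable} if some $h\in\cH$ agrees with all its examples.

The \emph{Littlestone dimension} $\LD(\cH)$ is the supremum of the depths of complete binary decision trees over $\X$ all of whose branches are realizable~\cite{Lit88}. We set $\LD(\emptyset)=-1$. For $V\subseteq\cH$, write $V_{x\to y}=\{h\in V:h(x)=y\}$. Joining two trees under a new root shows that if $0\le\LD(V)<\infty$, then
\begin{equation}\label{eq:drop}
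\min\{\LD(V_{x\to0}),\LD(V_{x\to1})\}<\LD(V)\qquad\text{for every }x.
\end{equation}

A learner is \emph{$(\epsilon,\delta)$-DP} if replacing one example raises the probability $p$ of any output event to at most $e^\epsilon p+\delta$. A class is \emph{approximately DP learnable} if it has a PAC learner with constant $\epsilon$ and $\delta$ negligible in the sample size. It is \emph{pure DP learnable} if one can take $\delta=0$. We use these notions only through the following theorem.

\begin{theorem}[\cite{ABLMM22,AMSY24}]\label{thm:known}
Let $\cH$ be a class.
\begin{enumerate}
\item $\cH$ is approximately DP learnable if and only if $\LD(\cH)<\infty$.
\item $\cH$ is pure DP learnable if and only if $\omega_m^\star\le\poly(m)$.
\item Always $\omega_m\le\omega_m^\star\le2^m$, and $\omega_m=2^m$ whenever $m\le\LD(\cH)$.
\item For each $m$ there is a distribution $\mu_m$ on $\{0,1\}^\X$ such that $h\sim\mu_m$ agrees with any given realizable dataset of size $m$ with probability at least $1/\omega_m^\star$.
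\end{enumerate}
\end{theorem}

\subsection{Graph Theory}

A \emph{fractional clique} of $G$ is a nonnegative weighting of the vertices that gives each independent set weight at most one, and $\omega^\star(G)$ is the supremum of its total weight. Let $G^k$ be the graph on $V(G)^k$ in which two tuples are adjacent if they are adjacent in some coordinate. The \emph{Shannon capacity} is $\Theta(G)=\sup_k\omega(G^k)^{1/k}$.

A \emph{representation of $G$ of cost $\Lambda$} consists of unit vectors $\psi$ and $(u_v)_{v\in V(G)}$ in a real Hilbert space, such that $u_v\perp u_{v'}$ for adjacent $v,v'$ and $\ip{\psi}{u_v}\ge\Lambda^{-1/2}$ for all $v$. The \emph{Lov\'asz number} $\vartheta(F)$ of a finite graph is the least cost of a representation. Call a family of vectors $(w_v)$ \emph{admissible} if $w_v\perp w_{v'}$ whenever $v,v'$ are distinct and \emph{non}-adjacent.

\begin{theorem}[\cite{Lov79}]\label{thm:lovasz}
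Every finite graph $F$ satisfies $\omega(F)\le\Theta(F)\le\vartheta(F)\le\omega^\star(F)$, and
\[\vartheta(F)=\max\Bigl\{\Bigl\|\sum_vw_v\Bigr\|^2:\ (w_v)\text{ is admissible and }\sum_v\|w_v\|^2=1\Bigr\}.\]
\end{theorem}

For infinite $G$, let $\vartheta(G)$ be the supremum of $\vartheta(F)$ over finite induced subgraphs $F$. The parameters $\omega$, $\Theta$, and $\omega^\star$ also equal their suprema over such subgraphs, so \eqref{eq:sandwich} follows.

\begin{lemma}\label{l:compact}
If $\vartheta(G)<\infty$, then $G$ has a representation of cost $\vartheta(G)$.
\end{lemma}
\begin{proof}
Describe a representation by its Gram matrix, a point of the compact space $[-1,1]^{J\times J}$, where $J$ consists of $V(G)$ and one index for $\psi$. Each requirement on this matrix, including positive semidefiniteness of a finite principal submatrix, is closed and involves finitely many entries. Any finitely many requirements are met by a representation of a finite induced subgraph. By compactness, all can be met at once.
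\end{proof}

\subsection{The R\'enyi Radius: Basic Facts}\label{sec:states}

For states $\rho,\sigma$ and $\alpha\in[\frac12,1)\cup(1,\infty)$, let
\[D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\ln\tr\Bigl[\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha\Bigr].\]
The orders $1$ and $\infty$ are defined as limits, and $D_1(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$. For $\alpha\ge1$ the value is $\infty$ unless the range of $\rho$ lies in that of $\sigma$. The divergence is nondecreasing in $\alpha$, and $D_{1/2}(\rho\|\sigma)=-2\ln\|\sqrt\sigma\sqrt\rho\|_1$, where $\|\cdot\|_1$ is the trace norm~\cite{MDSFT13}. We regard complex matrices as a real Hilbert space with $\ip{A}{B}=\operatorname{Re}\tr(A^*B)$.

The identity $r_{1/2}=\vartheta$ below is essentially due to Dalai~\cite{Dal13}.

\begin{lemma}\label{l:radius}
Every finite graph $F$ satisfies $\vartheta(F)=r_{1/2}(F)\le r_\alpha(F)\le\omega^\star(F)$. If $\alpha<1$, then also $r_\alpha(F)\le\vartheta(F)^{\alpha/(1-\alpha)}$.
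\end{lemma}
\begin{proof}
Given a representation, let $\sigma$ and $\rho_v$ be the projections onto $\psi$ and $u_v$. Then $\exp D_\alpha(\rho_v\|\sigma)=\ip{\psi}{u_v}^{-2\alpha/(1-\alpha)}$ for $\alpha<1$. This proves the last claim, and in particular $r_{1/2}\le\vartheta$.

Conversely, given states, choose unitaries $U_v$ with $\tr(\sqrt\sigma\sqrt{\rho_v}\,U_v)=\|\sqrt\sigma\sqrt{\rho_v}\|_1$. The matrices $\psi=\sqrt\sigma$ and $u_v=\sqrt{\rho_v}\,U_v$ form a representation of cost $\max_v\exp D_{1/2}(\rho_v\|\sigma)$.

Finally, LP duality gives a distribution $\sigma$ on independent sets that contains each vertex with probability at least $1/\omega^\star(F)$. Let $\rho_v$ be $\sigma$ conditioned on containing $v$. As diagonal matrices, these are feasible and satisfy $\exp D_\alpha(\rho_v\|\sigma)\le\omega^\star(F)$ for every $\alpha$.
\end{proof}

We also use three standard inequalities. Let $\rho,\sigma$ be states with $\sigma$ invertible, let $B,C$ be Hermitian, and let $Y$ be a random Hermitian matrix taking finitely many values. Then
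\begin{align}
\tr(\rho B)-D_1(\rho\|\sigma)&\le\ln\tr\exp(\ln\sigma+B),\label{eq:gibbs}\\
\tr\exp(B+C)&\le\tr(e^Be^C),\label{eq:gt}\\
\E\tr\exp(B+Y)&\le\tr\exp(B+\ln\E e^Y).\label{eq:lieb}
\end{align}
The first two are the Gibbs variational principle and the Golden--Thompson inequality; see~\cite{Car10}. The third is a consequence of Lieb's concavity theorem~\cite[Corollary 3.3]{Tro12}.

\section{Approximate Privacy and the Lov\'asz Number}\label{sec:approx}

\subsection{Isolating a Version Space}

Throughout this subsection, $\LD(\cH)=d$ with $1\le d<\infty$, and we assume that
\begin{equation}\label{eq:normal}
\LD(\cH_{x\to1})\le d-1\qquad\text{for every }x\in\X.
\end{equation}
By \eqref{eq:drop}, this can be arranged by swapping the two labels at some points. Doing so affects neither the dimension nor the isomorphism type of the contradiction graph.

A \emph{version space of length $k$} is the set of all $h\in\cH$ that agree with a given set of at most $k$ examples. For $0\le j\le d$, let
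\[\W_j=\{W: W\text{ is a version space of length }2^j\text{ and }\LD(W)\le d-1-j\}.\]
Note that every member of $\W_d$ is empty.

For $0\le j<d$, fix an inclusion-maximal family $\A_j\subseteq\W_j$ such that each member has dimension exactly $d-1-j$, and the intersection of any two distinct members has smaller dimension. Such a family exists by Zorn's lemma. We call its members \emph{anchors}. Since lengths add under intersection,
\begin{equation}\label{eq:meet}
V\cap V'\in\W_{j+1}\qquad\text{for distinct }V,V'\in\A_j.
\end{equation}

\begin{lemma}[Covering]\label{l:cover}
Let $0\le j<d$ and $W\in\W_j$. There are families $a_j(W)\subseteq\A_j$ and $b_j(W)\subseteq\W_{j+1}$, with $|a_j(W)|\le1$ and $|b_j(W)|\le2^j$, whose members together cover $W$.
\end{lemma}
\begin{proof}
If $\LD(W)<d-1-j$, take $a_j(W)=\emptyset$ and $b_j(W)=\{W\}$.

Otherwise, maximality gives $V\in\A_j$ with $\LD(V\cap W)=\LD(W)=d-1-j$, possibly $V=W$. Let $T$ be a set of at most $2^j$ examples defining $V$, and put
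\[a_j(W)=\{V\},\qquad b_j(W)=\{W_{x\to1-y}:(x,y)\in T\}.\]
For $(x,y)\in T$, the class $W_{x\to y}$ contains $V\cap W$, so its dimension equals that of $W$. By \eqref{eq:drop}, the dimension of $W_{x\to1-y}$ is smaller. Its length is $2^j+1\le2^{j+1}$, so it belongs to $\W_{j+1}$. Finally, every $h\in W\setminus V$ has $h(x)=1-y$ for some $(x,y)\in T$.
\end{proof}

The last sentence of the proof is where we use that hypotheses are total. Fix the maps $a_j,b_j$ once and for all. For a finite $A\subseteq\X$, define families $B_j(A)\subseteq\W_j$ and lists $L_j(A)\subseteq\A_j$ by
\begin{align*}
B_0(A)&=\{\cH_{x\to1}:x\in A\},\\
L_j(A)&=\bigcup_{W\in B_j(A)}a_j(W),\\
B_{j+1}(A)&=\{V\cap V':V,V'\in L_j(A),\ V\ne V'\}\ \cup\bigcup_{W\in B_j(A)}b_j(W),
\end{align*}
for $0\le j<d$. The inclusions $B_j(A)\subseteq\W_j$ follow from \eqref{eq:normal}, \eqref{eq:meet}, and Lemma~\ref{l:cover}.

\begin{lemma}[Isolation]\label{l:isolation}
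The lists have the following properties.
\begin{enumerate}
\item If $|A|\le m$, where $m\ge1$, then $1+|L_j(A)|\le(m+1)^{2^j}$ for all $0\le j<d$.
\item Let $h\in\cH$, and suppose that $h(x)=1$ for some $x\in A\cap A'$. Then for some $0\le j<d$, exactly one member of $L_j(A)\cap L_j(A')$ contains $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, put $n_j=(m+1)^{2^j}-1$. Since $|L_j(A)|\le|B_j(A)|$, it suffices to prove that $|B_j(A)|\le n_j$. This is clear for $j=0$. As $n_j\ge2^{j+1}-1$, induction gives
\[|B_{j+1}(A)|\le\binom{n_j}{2}+2^jn_j\le\frac{n_j(n_j-1)}2+\frac{n_j(n_j+1)}2=n_j^2\le n_{j+1}.\]

Suppose that the second item fails. We show by induction that for every $j\le d$, some $W\in B_j(A)\cap B_j(A')$ contains $h$. For $j=0$, take $W=\cH_{x\to1}$. Given such a $W$ at level $j<d$, there are two cases.
\begin{itemize}
\item Two distinct members $V,V'$ of $L_j(A)\cap L_j(A')$ contain $h$. Then $V\cap V'$ contains $h$ and belongs to both $B_{j+1}(A)$ and $B_{j+1}(A')$.
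\item No member of $L_j(A)\cap L_j(A')$ contains $h$. Since $a_j(W)\subseteq L_j(A)\cap L_j(A')$, Lemma~\ref{l:cover} places $h$ in a member of $b_j(W)$. This member belongs to both $B_{j+1}(A)$ and $B_{j+1}(A')$.
\end{itemize}
At $j=d$ we obtain a nonempty member of $\W_d$, which is impossible.
\end{proof}

\subsection{From a Sparse Identity to the Lov\'asz Number}

The next lemma concerns arbitrary graphs. Inductive bounds on $\vartheta$ through induced subgraphs are familiar from~\cite{AK98}; the point here is that the bound does not depend on the number of vertices.

\begin{lemma}\label{l:graph}
Let $F$ be a finite graph and let $R,\lambda\ge1$. Let $(f_i,g_i)$ be finitely many pairs of functions $V(F)\to\{0,1\}$, and let $s_i\in\{\pm1\}$. Assume that:
\begin{enumerate}
\item $K(v,v'):=1+\sum_is_if_i(v)g_i(v')$ vanishes whenever $v,v'$ are adjacent.
\item Every vertex $v$ satisfies $\sum_if_i(v)\le R-1$ and $\sum_ig_i(v)\le R-1$.
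\item For every $i$, the support of at least one of $f_i,g_i$ is empty or induces a subgraph with Lov\'asz number at most $\lambda$.
\end{enumerate}
Then $\vartheta(F)\le4R^2\lambda$.
\end{lemma}
\begin{proof}
Put $\Lambda=\vartheta(F)\ge1$. By Theorem~\ref{thm:lovasz} there is an admissible family with $\sum_v\|w_v\|^2=1$ and $\|\sum_vw_v\|^2=\Lambda$. For $f:V(F)\to\{0,1\}$, write
\[w(f)=\sum_vf(v)w_v,\qquad\nu(f)=\sum_vf(v)\|w_v\|^2.\]
For distinct $v,v'$, either $K(v,v')=0$ or $\ip{w_v}{w_{v'}}=0$. Therefore
\begin{equation}\label{eq:diag}
\Lambda+\sum_is_i\ip{w(f_i)}{w(g_i)}=\sum_{v,v'}K(v,v')\ip{w_v}{w_{v'}}=\sum_vK(v,v)\|w_v\|^2\le R.
\end{equation}

The restriction of an admissible family to an induced subgraph is admissible. So Theorem~\ref{thm:lovasz} gives $\|w(f)\|^2\le\Lambda\nu(f)$ for every $f$, and for one of $f_i,g_i$ the factor $\Lambda$ can be replaced by $\lambda$. Using Cauchy--Schwarz twice,
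\[\sum_i|\ip{w(f_i)}{w(g_i)}|\le\sqrt{\lambda\Lambda}\,\Bigl(\sum_i\nu(f_i)\Bigr)^{1/2}\Bigl(\sum_i\nu(g_i)\Bigr)^{1/2}\le R\sqrt{\lambda\Lambda}.\]
Together with \eqref{eq:diag}, this yields $\Lambda\le R+R\sqrt{\lambda\Lambda}\le2R\sqrt{\lambda\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
Fix $m$ and use induction on $d$. If $d=0$, the class has one hypothesis, the graph has no edges, and $\vartheta_m=1$. Let $d\ge1$ and assume \eqref{eq:normal}. By induction, every anchor $V$ satisfies
\[\vartheta(G_m(V))\le\lambda:=(m+1)^{2^{d+2}}.\]

Let $F$ be a finite induced subgraph of $G_m(\cH)$. For each vertex $S$, let $A_S$ be its set of points, and fix $h_S\in\cH$ that agrees with $S$. For $V\in\A_j$, define
\[q_V(S)=\mathbf 1[V\in L_j(A_S)],\qquad p_V(S)=q_V(S)\cdot\mathbf 1[h_S\in V].\]
The level $j$ is determined by the dimension of $V$, and only finitely many of these functions are nonzero on $F$. Put
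\[Z(S,S')=\prod_{j=0}^{d-1}\Bigl(1-\sum_{V\in\A_j}p_V(S)q_V(S')\Bigr),\qquad K(S,S')=Z(S,S')\,Z(S',S).\]
We verify the assumptions of Lemma~\ref{l:graph}.

First, the inner sum counts the members of $L_j(A_S)\cap L_j(A_{S'})$ that contain $h_S$. If $(x,1)\in S$ and $(x,0)\in S'$, then by Lemma~\ref{l:isolation} one of these counts is exactly one, and $Z(S,S')=0$. Hence $K$ vanishes on all edges.

Second, expand the product. Introduce a symbol $\bot$ with $p_\bot=q_\bot\equiv1$. The terms of $K$ are indexed by tuples $\tau=(V_0,\dots,V_{d-1},V_0',\dots,V_{d-1}')$ with $V_j,V_j'\in\A_j\cup\{\bot\}$. The term indexed by $\tau$ is $\pm f_\tau(S)g_\tau(S')$, where
\[f_\tau=\prod_jp_{V_j}q_{V_j'},\qquad g_\tau=\prod_jq_{V_j}p_{V_j'}.\]
The tuple consisting only of $\bot$ contributes the constant $1$. If $f_\tau(S)=1$ or $g_\tau(S)=1$, then $V_j,V_j'\in L_j(A_S)\cup\{\bot\}$ for all $j$. By Lemma~\ref{l:isolation}, the number of such tuples, including the constant one, is at most
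\[R:=\prod_{j=0}^{d-1}(m+1)^{2\cdot2^j}=(m+1)^{2^{d+1}-2}.\]

Third, if $\tau$ contains an anchor $V$, then $p_V$ is a factor of $f_\tau$ or of $g_\tau$. That function is supported on datasets realizable by $V$, which span an induced subgraph of $G_m(V)$.

Lemma~\ref{l:graph} now gives
\[\vartheta(F)\le4(m+1)^{2^{d+2}-4}(m+1)^{2^{d+2}}\le(m+1)^{2^{d+3}}.\qedhere\]
\end{proof}

\subsection{The Characterizations}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy} and of Theorem~\ref{thm:threshold} for $\alpha<1$]
If $\cH$ is not approximately DP learnable, then $\omega_m=\omega_m^\star=2^m$ by Theorem~\ref{thm:known}. The parameters $\Theta_m$, $\vartheta_m$, and $r_{\alpha,m}$ lie between these two. Otherwise $\LD(\cH)<\infty$, so $\vartheta_m$ is polynomially bounded by Theorem~\ref{thm:theta}, and so is $r_{\alpha,m}\le\vartheta_m^{\alpha/(1-\alpha)}$. Lastly, $\vartheta_k<2^k$ implies $\omega_k<2^k$, and hence $\LD(\cH)\le k-1$.
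\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}, item 1]
Suppose that a quantum prior covers $\cH$. Contradicting datasets have orthogonal subspaces, so the normalized projections of $\psi$ form a representation of $G_m(\cH)$ of cost $P(m)$. By Corollary~\ref{cor:dichotomy}, $\cH$ is approximately DP learnable.

Conversely, suppose that $\cH$ is approximately DP learnable. By Lemma~\ref{l:compact}, each $G_m(\cH)$ has a representation $\psi_m,(u_S)$ of cost $\vartheta_m$. Place these representations in mutually orthogonal spaces, and let
\[\psi=\sum_{m\ge1}\frac{\psi_m}{\sqrt{m(m+1)}},\qquad E_{x,1}=\overline{\operatorname{span}}\{u_S:(x,1)\in S\},\]
where $S$ ranges over realizable datasets of all sizes. Then $\psi$ is a unit vector. If $(x,0)\in S$, then $u_S$ is orthogonal to every generator of $E_{x,1}$. Thus $u_S\in E_{x,y}$ for all $(x,y)\in S$. A realizable $S$ of size $m$ therefore has weight at least $\ip{\psi}{u_S}^2\ge1/(m(m+1)\vartheta_m)$, which is inverse-polynomial by Corollary~\ref{cor:dichotomy}.
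\end{proof}

\section{Pure Privacy and Relative Entropy}\label{sec:pure}

We first observe that classical priors can be constructed on finite parts of the domain.

\begin{lemma}\label{l:local}
Let $p>0$. Suppose that for every finite $Y\subseteq\X$ there is a random $h\in\{0,1\}^Y$ that agrees with each realizable dataset of size $m$ on $Y$ with probability at least $p$. Then $\omega_m^\star\le1/p$.
\end{lemma}
\begin{proof}
The datasets that agree with a fixed $h$ form an independent set. Averaging over $h$, any fractional clique gives the datasets on $Y$ total weight at most $1/p$. Now let $Y$ exhaust $\X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}, item 2]
Suppose that a commutative prior covers $\cH$, and let $\Pi_{x,y}$ be the projection onto $E_{x,y}$. For finite $Y$, the numbers $\|\prod_{x\in Y}\Pi_{x,h(x)}\psi\|^2$ form a distribution on $h\in\{0,1\}^Y$. Under it, the probability of agreeing with a dataset is the weight of that dataset. Lemma~\ref{l:local} and Theorem~\ref{thm:known} show that $\cH$ is pure DP learnable.

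Conversely, let $\mu=\sum_m\mu_m/(m(m+1))$, with $\mu_m$ as in Theorem~\ref{thm:known}. In $L^2(\mu)$, take $\psi\equiv1$, and let $E_{x,1}$ consist of the functions supported on $\{h:h(x)=1\}$. This prior is commutative and gives each realizable dataset of size $m$ weight at least $1/(m(m+1)\omega_m^\star)$.
\end{proof}

The next lemma extracts a margin from any saving in relative entropy. It is related in spirit to the factorization-norm bounds on quantum communication of Linial and Shraibman~\cite{LS09}.

\begin{lemma}\label{l:margin}
Suppose that $r_{1,k}<2^k$ for some $k$. Then there is $\gamma>0$ with the following property. For every finite $Y\subseteq\X$ there are unit vectors $(\phi_x)_{x\in Y}$ in a Euclidean space such that each realizable dataset $T$ on $Y$, of any size, has a unit vector $w$ with
\[(2y-1)\ip{w}{\phi_x}\ge\gamma\qquad\text{for all }(x,y)\in T.\]
\end{lemma}
\begin{proof}
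Choose $c>1$ with $r_{1,k}<2^k/c$, and put $\gamma=(c-1)2^{-k}$. Fix $Y$. The realizable datasets $S$ of size $k$ on $Y$ induce a finite graph, so there are feasible states with $\exp D_1(\rho_S\|\sigma)\le2^k/c$. After restricting to the range of $\sigma$, we may assume that $\sigma$ is invertible.

Let $\Pi_x$ project onto the span of the ranges of all $\rho_S$ with $(x,1)\in S$. For $z=(x,y)$, put $A_z=(2y-1)(2\Pi_x-I)$. Then $A_z^2=I$. Also $A_z\rho_S=\rho_S$ whenever $z\in S$, because contradicting datasets have states with orthogonal ranges. Define the unit vectors $\phi_x=(2\Pi_x-I)\sqrt\sigma$.

Let $\D$ be any distribution on the examples of $T$, and let $M=\E_{z\sim\D}A_z$. Every sample $S=(z_1,\dots,z_k)$ from $\D^k$ is realizable. For $t>0$, the matrix $B=t\sum_i(A_{z_i}-I)$ satisfies $\tr(\rho_SB)=0$, so \eqref{eq:gibbs} gives
\[c\,2^{-k}\le\tr\exp\Bigl(\ln\sigma+\sum_{i=1}^kt(A_{z_i}-I)\Bigr).\]
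Take the expectation over $S\sim\D^k$. Applying \eqref{eq:lieb} once for each $z_i$, and then \eqref{eq:gt}, we get
\[c\,2^{-k}\le\tr\exp(\ln\sigma+k\ln N_t)\le\tr(\sigma N_t^k),\qquad N_t:=\E e^{t(A_z-I)}=\frac{I+M}2+e^{-2t}\frac{I-M}2.\]
Letting $t\to\infty$ gives $c\le\tr(\sigma(I+M)^k)$.

The eigenvalues of $M$ lie in $[-1,1]$, where $(1+s)^k\le1+2^k|s|$. Hence $\tr(\sigma|M|)\ge\gamma$, and by Cauchy--Schwarz,
\[\bigl\|\E_{(x,y)\sim\D}(2y-1)\phi_x\bigr\|^2=\tr(\sigma M^2)\ge\gamma^2.\]
So the convex hull of $\{(2y-1)\phi_x:(x,y)\in T\}$ is at distance at least $\gamma$ from the origin. Take $w$ in the direction of its point nearest to the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold} for $\alpha\ge1$]
We have $r_{1,m}\le r_{\alpha,m}\le\omega_m^\star\le2^m$. By Theorem~\ref{thm:known}, it suffices to show that if $r_{1,k}<2^k$ for some $k$, then $\omega_m^\star\le\poly(m)$. We use the Gaussian shift familiar from PAC-Bayes margin bounds~\cite{LST02}.

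Fix a finite $Y$ and take $\gamma$ and $(\phi_x)$ from Lemma~\ref{l:margin}. Let $g$ be a standard Gaussian vector, and set $h_g(x)=\mathbf 1[\ip{g}{\phi_x}>0]$. Let $T$ be a realizable dataset of size $m$ on $Y$, let $w$ be its vector, and put $s=\sqrt{2\ln(2m)}/\gamma$. The hypothesis $h_{g+sw}$ errs on each example of $T$ with probability at most $e^{-s^2\gamma^2/2}=1/(2m)$. Therefore
\[\frac12\le\E\Bigl[\mathbf 1[h_g\text{ agrees with }T]\,e^{s\ip{g}{w}-s^2/2}\Bigr]\le\Bigl(\Pr[h_g\text{ agrees with }T]\cdot e^{s^2}\Bigr)^{1/2}.\]
Lemma~\ref{l:local} gives $\omega_m^\star\le4e^{s^2}=4(2m)^{2/\gamma^2}$.
\end{proof}

\section{Partial Classes and Random Graphs}\label{sec:partial}

In this section we prove Theorem~\ref{thm:partial}. As observed in~\cite{MSY26}, one example $(x,y)$ determines the only possible label of every other point: it is $y$ on the neighbors of $x$ and $1-y$ on the non-neighbors. So the Littlestone dimension is one, and two realizable datasets that share an example do not contradict each other. In a clique of $G_m(\cH_\Gamma)$, each example therefore appears in at most one dataset. Each member then contradicts at most $m$ others, and $\omega_m\le m+1$.

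For the lower bound, we may assume that $k=\lfloor m/2\rfloor\ge1$. Repeating an example embeds $G_{2k}$ in $G_m$, and the countable random graph contains every finite graph as an induced subgraph. It thus suffices to find finite graphs $\Gamma_n$ with $\vartheta(G_{2k}(\cH_{\Gamma_n}))\ge(1-o(1))2^k$. Below, $k$ is fixed and $n\to\infty$.

By Chernoff's inequality and a union bound, a uniformly random graph on $n$ vertices has the following property with high probability. Fix graphs $\Gamma_n$ that have it.
\begin{quote}
$(\ast)$ Uniformly over all sets $U$ of at most $2k$ vertices, each adjacency pattern to $U$ is realized by $(1+o(1))2^{-|U|}n$ vertices outside $U$.
\end{quote}
Choose $(P,N)$ uniformly among the pairs of disjoint ordered $k$-cliques with no edges between them. By symmetry, $P$ and $N$ have the same distribution $\mu$. For $C\subseteq[k]$, let $Q_C$ be the conditional expectation on $L^2(\mu)$ given the coordinates in $C$. This is an orthogonal projection.

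\begin{lemma}\label{l:commute}
For all $C,D\subseteq[k]$, we have $\|Q_DQ_C-Q_{C\cap D}\|=o(1)$ in operator norm.
\end{lemma}

This is the approximate product structure behind Efron--Stein decompositions on high-dimensional expanders~\cite{GLL22}. We give a direct proof in Appendix~\ref{app}.

Let $\mathcal R=\prod_{i=1}^k(2Q_{[k]\setminus\{i\}}-I)$. As a product of reflections, it has norm one. Expanding it and using Lemma~\ref{l:commute},
\begin{equation}\label{eq:reflect}
\Bigl\|\mathcal R-\sum_{C\subseteq[k]}(-1)^{|C|}2^{k-|C|}Q_C\Bigr\|=o(1).
\end{equation}
These operators act with the same norms on functions with values in a Hilbert space.

Take a representation $\psi,(u_S)$ of $G_{2k}(\cH_{\Gamma_n})$ of cost $\Lambda$. Let $S$ be the random dataset that labels $P$ by $1$ and $N$ by $0$. Define
\[f(p)=\E[u_S\mid P=p],\qquad g(p)=\E[u_S\mid N=p].\]
Both functions have norm at most one. If $C\ne\emptyset$, then $(Q_Cf)(p)$ averages vectors of datasets that label the points $p_C$ by $1$, while $(Q_Cg)(p)$ averages vectors of datasets that label them by $0$. Hence $\ip{f}{Q_Cg}=\ip{Q_Cf}{Q_Cg}=0$. For the remaining term,
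\[\ip{f}{Q_\emptyset g}=\|\E u_S\|^2\ge\ip{\psi}{\E u_S}^2\ge1/\Lambda.\]
By \eqref{eq:reflect}, we conclude that $1\ge\ip{f}{\mathcal Rg}\ge2^k/\Lambda-o(1)$, as required.\qed

\section{Future Work and Open Questions}\label{sec:future}

\paragraph{The Degree of the Polynomial.}
Over an infinite domain, the sets of at most $d$ points form a class of Littlestone dimension $d$ with $\omega_m\ge\binom md$. So the best degree in Theorem~\ref{thm:theta} lies between $d$ and $2^{d+3}$. The loss in our proof comes from intersecting all pairs of anchors, which may square the length of a list at every level.
\begin{question}
Is $\vartheta_m\le(m+1)^{\poly(d)}$ for every class of Littlestone dimension $d$?
\end{question}

\paragraph{From Priors to Learners.}
A classical prior yields a private learner through the exponential mechanism. We know of no analogous procedure for quantum priors. For partial classes small cliques do not suffice for private learning, but Theorem~\ref{thm:partial} leaves room for the stronger condition.
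\begin{question}
Is every partial class with $\vartheta_m\le\poly(m)$ approximately DP learnable?
\end{question}

\paragraph{Shannon Capacity of Partial Classes.}
For the class in Theorem~\ref{thm:partial}, the bounds $\omega_m\le\Theta_m\le\vartheta_m$ are exponentially far apart. Is its Shannon capacity polynomial in $m$?

\appendix

\section{Proof of Lemma~\ref{l:commute}}\label{app}

Put $t_j=n^j2^{-\binom j2}$. Adding vertices one at a time and using $(\ast)$, there are $(1+o(1))t_j$ ordered $j$-cliques. When placed in $j$ given coordinates of $P$, they all have the same number of completions to a pair $(P,N)$, up to a factor $1+o(1)$. So under $\mu$, any $j$ coordinates equal any given ordered $j$-clique with probability $(1+o(1))/t_j$.

Let $J=C\cap D$, and put $i=|J|$, $a=|C\setminus J|$, and $b=|D\setminus J|$. The operator $T=Q_CQ_DQ_C$ is a Markov kernel: it resamples the coordinates outside $C$, then those outside $D$, and then those outside $C$. The coordinates in $J$ never change. Fix a starting clique, with tuple $\xi$ on $C\setminus J$. Let $\xi'$ be an $a$-tuple that is vertex-disjoint from $\xi$ and also extends the coordinates in $J$ to a clique.

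We compute the probability of ending with $\xi'$ on $C\setminus J$. The first step puts an asymptotically uniform tuple on $D\setminus J$, among those that extend the coordinates in $C$ to a clique. By $(\ast)$, this tuple is completely joined to $\xi'$ with probability $(1+o(1))2^{-ab}$. In that case, the second step produces $\xi'$ with probability $(1+o(1))t_{i+b}/t_{i+a+b}$, and otherwise it cannot produce $\xi'$. The third step does not change these coordinates. The total probability is
\[(1+o(1))\,2^{-ab}\frac{t_{i+b}}{t_{i+a+b}}=(1+o(1))\frac{t_i}{t_{i+a}}.\]
Up to a factor $1+o(1)$, this is the probability of $\xi'$ under the kernel $Q_J$. Under $Q_J$, the tuples that meet $\xi$ have total probability $o(1)$. Both kernels draw the coordinates outside $C$ from $\mu$ conditioned on those in $C$. Hence corresponding rows of $T$ and $Q_J$ are at total variation distance $o(1)$, uniformly in the starting clique.

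The operator $T-Q_J$ is self-adjoint on $L^2(\mu)$. Its norm is therefore its spectral radius, which is at most its largest absolute row sum, and so is $o(1)$. Since $Q_JQ_C=Q_JQ_D=Q_J$,
\[\|Q_DQ_C-Q_J\|^2=\|(Q_CQ_D-Q_J)(Q_DQ_C-Q_J)\|=\|T-Q_J\|=o(1).\qed\]

\end{document}
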